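# OPTIMAL EXPONENTS FOR KURDYKA–ŁOJASIEWICZ MINIMAX PROBLEMS OVER POLYTOPES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Under a one-sided Kurdyka–Łojasiewicz (KŁ) condition with exponent $\theta$, both projected and projection-free methods find an $\epsilon$-stationary pair of a smooth minimax problem over polytopes in $\mathcal O(\epsilon^{-\max\{2,4\theta\}})$ iterations. As $\theta\to1$, this rate falls well behind the rates known for concave dual problems. We prove that the exponent $\max\{2,4\theta\}$ is nevertheless optimal. For every $\delta>0$, there is a fixed pair of cubes on which every randomized algorithm needs $\Omega(\epsilon^{-\max\{2,4\theta\}+\delta})$ queries to make both Frank–Wolfe gaps at most $\epsilon$. Thus no smaller exponent holds over all polytopes, even with free projections and arbitrary dependence on dimension and pyramidal width. In polylogarithmic dimension, our bound is tight up to logarithms. We also give an algorithm with a strictly smaller exponent in each fixed dimension, so the loss $\delta$ is necessary.

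## 1 INTRODUCTION

Smooth minimax problems without concavity are intractable in general (Bernasconi et al., 2026). A one-sided KŁ condition restores tractability by bounding one player's suboptimality in terms of its first-order residual. We determine the exponent of the resulting complexity for

$$\min_{x\in\mathcal X}\max_{y\in\mathcal Y}f(x,y),\tag{P}$$

where $f$ is smooth and $\mathcal X,\mathcal Y$ are polytopes.

Smoothed projected methods solve nonconvex–KŁ (NC–KŁ) problems in $\mathcal O(\epsilon^{-\max\{2,4\theta\}})$ iterations (Zheng et al., 2023; Li et al., 2025). Anonymous (2026), the starting point of this work, attains the same rate with away-step Frank–Wolfe updates and constants that depend on the polytopes. For nonconvex–concave (NC–C) problems, that paper adds a dual perturbation and obtains $\mathcal O(\epsilon^{-3})$. It switches the perturbation off under KŁ, where its exponent tends to $4$ as $\theta\to1$.

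There are two reasons to suspect that $4\theta$ is too large. First, the analyses drive the dual residual down to $\epsilon^{2\theta}$, although the certificate asks only for $\epsilon$. Charging only for dual progress at residual $\epsilon$ would suggest the exponent $4-1/\theta$, which interpolates between $2$ and $3$. Second, a fixed polytope has fixed dimension, whereas the usual minimax lower bounds let the dimension grow polynomially in $1/\epsilon$.

The closest lower bound addresses neither possibility. Pan & Li (2026) prove an $\Omega(\kappa\epsilon^{-2})$ bound in the Polyak–Łojasiewicz (PŁ) case $\theta=1/2$, with condition number $\kappa$. It concerns deterministic algorithms, growing dimension, and the more demanding goal of making the gradient of the value function small. This leaves the following question:

*Can the weaker certificate, or the geometry of polytopes, be used to improve the exponent $\max\{2,4\theta\}$?*

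We show that no smaller exponent is valid over all polytopes.

**Table 1:** Query bounds, with $e_\theta=\max\{2,4\theta\}$. "Game" means small normal-cone residuals for both players, and "FW" means small Frank–Wolfe gaps.

| Setting | Reference | Certificate | Scope | Bound |
|---|---|---|---|---|
| NC–C | Lin et al. (2020) | Game | projections | $\widetilde{\mathcal O}(\epsilon^{-5/2})$ |
| NC–C | Anonymous (2026) | FW | polytopes | $\mathcal O(\epsilon^{-3})$ |
| NC–PŁ | Pan & Li (2026) | Value function | deterministic, high dimension | $\Omega(\kappa\epsilon^{-2})$ |
| NC–KŁ | Zheng et al. (2023); Li et al. (2025) | Game | projections | $\mathcal O(\epsilon^{-e_\theta})$ |
| NC–KŁ | Anonymous (2026) | FW | polytopes | $\mathcal O(\epsilon^{-e_\theta})$ |
| NC–KŁ | **Theorem 3.2(i)** | FW | randomized, fixed cubes | $\Omega(\epsilon^{-e_\theta+\delta})$ |
| NC–KŁ | **Theorem 3.2(ii)** | FW | randomized, polylog dimension | $\widetilde\Omega(\epsilon^{-e_\theta})$ |
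| NC–KŁ | **Theorem 3.3** | FW | fixed dimension $d$ | $\widetilde{\mathcal O}(\epsilon^{-e_\theta d/(d+1)})$ |

Our instances force about $\epsilon^{-2}$ primal steps. Each step is concealed behind a dual search of length about $\epsilon^{2-4\theta}$. The main difficulty is that the gradient along this search is only about $\epsilon^{2\theta}$, so an algorithm could abandon it and declare stationarity. We prevent this by coupling the unfinished search to an auxiliary zero-sum game whose stationary points cannot be found within the query budget. That game fades out as the dual suboptimality vanishes, which preserves the KŁ inequality. A second difficulty is that all the searches must reuse the same few coordinates without creating spurious stationary points.

**Contributions.** First, we establish the optimal exponent for Frank–Wolfe and game stationarity under a one-sided KŁ condition, for every $\theta\in(0,1]$. To our knowledge, no matching lower bound was known for any $\theta>1/2$, even in unrestricted dimension. In particular, KŁ problems with $\theta>5/8$ are strictly harder than concave ones.

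Second, we show that this exponent is approached, but never attained, in fixed dimension. Third, we locate a threshold for approximate PŁ conditions. Validity down to suboptimality of order $\epsilon^2$ gives $\widetilde{\mathcal O}(\epsilon^{-2})$ complexity, while validity down to $\epsilon^{2-\delta}$ gives no dimension-independent exponent.

## 2 Problem Setup

Let $\mathcal X,\mathcal Y\subset\mathbb R^d$ be polytopes of diameter at most one. Write $\Phi(x)=\max_{y\in\mathcal Y}f(x,y)$ and

$$\operatorname{gap}(x,y)=\Phi(x)-f(x,y),\qquad \operatorname{res}(x,y)=\operatorname{dist}\big(0,-\nabla_yf(x,y)+N_{\mathcal Y}(y)\big),$$

where $N_{\mathcal Y}$ is the normal cone.

**Assumption 2.1.** The function $f$ is continuously differentiable, and $\nabla f$ is $1$-Lipschitz on $\mathcal X\times\mathcal Y$.

**Assumption 2.2 (KŁ property).** For a given $\theta\in(0,1]$, we have $\operatorname{res}\ge\frac12\operatorname{gap}^\theta$ throughout $\mathcal X\times\mathcal Y$.

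For $\theta<1$, these imply the assumptions of Anonymous (2026) with $L=1$ and $\tau_y=1/2$. Since the constants are fixed, our lower bounds also apply to guarantees with arbitrary dependence on them.

### 2.1 Stationarity and oracle complexity

**Definition 2.3.** A feasible pair $(x,y)$ is an *$\epsilon$-Frank–Wolfe stationary point* ($\epsilon$-FWSP) if

$$\max_{x'\in\mathcal X}\langle\nabla_xf(x,y),x-x'\rangle\le\epsilon,\qquad \max_{y'\in\mathcal Y}\langle\nabla_yf(x,y),y'-y\rangle\le\epsilon.$$

Each Frank–Wolfe gap is at most the corresponding normal-cone residual. Lower bounds for FWSPs therefore apply to game stationarity as well.

An algorithm knows $\mathcal X,\mathcal Y,\theta,\epsilon$, may randomize, and adaptively queries $(f,\nabla f)$. All other operations, including projection and linear minimization, are free. It *solves* a class with $Q$ queries if, on every member, it makes at most $Q$ queries and returns an $\epsilon$-FWSP with probability at least $1/2$.

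Our lower bounds use $\mathcal X=\mathcal Y=\mathcal C_d$, where

$$\mathcal C_d=[-\varsigma,\varsigma]^d,\qquad \varsigma=\frac1{2\sqrt d}.$$

Let $Q_\theta(d,\epsilon)$ be the least number of queries that solves the class defined by Assumptions 2.1 and 2.2 on these cubes.

## 3 Main Results

### 3.1 Hard instances

All our lower bounds come from one family. The parameter $a$ controls the number of primal steps, and $b$ controls the cost of uncovering each step.

**Proposition 3.1 (Hard family).** There are absolute constants $B_0,C_*$ with the following property. Let $a\ge3$, $b\ge0$, $k=a+b$, $B\ge\max\{B_0,k\}$ and $63k^4\le d\le B^5$ be integers. There is a distribution over functions $f$ satisfying Assumption 2.1 on $\mathcal C_d\times\mathcal C_d$ such that:

(i) Every $f$ satisfies $\operatorname{gap}\le1$ and

$$\operatorname{res}\ge\sqrt{\operatorname{gap}}-\tfrac12B^{-a/2},\qquad \operatorname{res}\ge B^{-b/2-C_*}\sqrt{\operatorname{gap}}.\tag{1}$$

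(ii) Every algorithm making at most $B^{k-3}$ queries returns a $B^{-a/2-C_*}$-FWSP with probability at most $1/B$.

### 3.2 Complexity Guarantees

Recall that $e_\theta=\max\{2,4\theta\}$.

**Theorem 3.2 (Optimality of the KŁ exponent).** There is an absolute constant $C$ such that, for every $\theta\in(0,1]$:

(i) For every fixed $d$, we have $Q_\theta(d,\epsilon)=\Omega\big(\epsilon^{-e_\theta+Cd^{-1/4}}\big)$ as $\epsilon\to0$.

(ii) For every sufficiently small $\epsilon$, there is $d\le C\log^4(1/\epsilon)$ with $Q_\theta(d,\epsilon)\ge\epsilon^{-e_\theta}/\log^C(1/\epsilon)$.

Interchanging the players and negating $f$ gives the same bounds under a primal KŁ condition. The next theorem shows that part (i) must have some loss in the exponent.

**Theorem 3.3 (Upper bound in fixed dimension).** Under Assumptions 2.1 and 2.2, a deterministic algorithm finds an $\epsilon$-FWSP with $\mathcal O_d\big(\epsilon^{-e_\theta d/(d+1)}\log(1/\epsilon)\big)$ queries.

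Together, the theorems show that **the supremum, over fixed pairs of polytopes, of the optimal query exponent is exactly $\max\{2,4\theta\}$.**

**Corollary 3.4 (PŁ and approximate PŁ problems).** Fix $P>0$ and $\delta\in(0,1)$. There is a fixed $d$ for which the following hold on $\mathcal C_d\times\mathcal C_d$ under Assumption 2.1.

(i) With $\kappa=\epsilon^{-P}$, the class satisfying $\operatorname{res}^2\ge\operatorname{gap}/\kappa$ requires $\Omega(\kappa\epsilon^{-2+\delta})$ queries.

(ii) The class satisfying $\operatorname{res}\ge\frac12\sqrt{\operatorname{gap}}$ wherever $\operatorname{gap}\ge\epsilon^{2-\delta}$ requires $\Omega(\epsilon^{-P})$ queries.

If the inequality in (ii) holds wherever $\operatorname{gap}>\epsilon^2/64$, then $\mathcal O(\epsilon^{-2}\log(1/\epsilon))$ queries suffice in every dimension.

## 4 Lower-Bound Analysis

This section constructs the family in Proposition 3.1. The proofs are deferred to the appendices.

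Throughout, $B$ exceeds a large absolute constant, and $C$ denotes an absolute constant that may change between occurrences. Polynomial factors in $k$ and $d$ are absorbed into $B^C$.

Let $S$ be the smooth step equal to $0$ on $(-\infty,0]$, to $1$ on $[1,\infty)$, and to $(1+e^{1/s-1/(1-s)})^{-1}$ in between. It satisfies

$$S(1-S)\le S'\le C\sqrt S.\tag{2}$$

### 4.1 A long search in few variables

A *maze* of depth $h$, where $1\le h\le k$, is built on the tree of words over $\{1,\dots,B\}$ of length at most $h$. Set $m=3k$. Each nonroot node $\mu$ has a *key* $u_\mu\in[-\frac12,\frac12]^m$.

For $0\le j<h$, block $j$ of the variables consists of a scalar *clock* $t_j$ and two *registers* $z_j^0,z_j^1\in\mathbb R^m$. There are $h(2m+1)\le7k^2$ coordinates, each ranging over $[-3,3]$. Write $j(c)$ for the block containing coordinate $c$.

The child $\mu=\nu i$ of a node $\nu$ uses the register $z=z_{|\nu|}^{i\bmod2}$. With $\rho=1/(4B)$, define its bump and its pull by

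$$\beta_\mu=\big(1-\|z-u_\mu\|^2/\rho^2\big)_+^4,\qquad p_\mu=1-\frac{\|z-u_\mu\|^2}{16m}.$$

Both lie in $[0,1]$. Set $p_\emptyset=0$.

For a clock $t$, put $s=24Bt$. For $1\le i\le B$, let $T_i=S(s-3i)$ and $\alpha_i=S(s-3i-2)$. Set $T_0=\alpha_0=1$, $T_{B+1}=0$, and

$$\pi_i=T_i-T_{i+1},\qquad D(t)=B^{-2}(1-t^2/9),\qquad W(t)=1-(t-\tfrac12)^2/16.$$

Let $M=B+4$. At a leaf $\ell$, set $R_\ell=p_\ell$. At an internal node $\nu$, use the clock $t=t_{|\nu|}$ and define

$$\begin{aligned}MR_\nu&=D(t)+\sum_{i=0}^B\pi_i\,\beta_{\nu i}\,G_i,\\ G_i&=i+1+W(t)+(1-\alpha_i)B^{-2}p_{\nu(i-1)}+\alpha_iR_{\nu(i+1)}.\end{aligned}\tag{3}$$

The conventions are $\beta_{\nu0}=1$, $p_{\nu0}=p_{\nu(-1)}=0$, and $R_{\nu(B+1)}=p_\nu$. The maze is $R=R_\emptyset$.

Informally, the clock advances through the children. Solving one child reveals its key, which gives access to the next.

Number the nonroot nodes in post-order, and write $\mu^-$ for the predecessor of $\mu$. Let $R^{[n]}$ be obtained by replacing all bumps numbered above $n$ by zero.

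**Lemma 4.1 (Maze properties).** The maze is a $C^3$ function with values in $[0,1]$, and:

(a) Every partial derivative of order at most three that involves coordinate $c$ is bounded in magnitude by $B^{C-j(c)}$.

(b) If $|v_c|\ge1/2$, then $v_c\,\partial_cR(v)\le0$.

(c) If $R(v)<3/4$, then $|\partial_cR(v)|\ge B^{-C-j(c)}$ for some $c$. Moreover, $R\ge3/4$ at some point with $\|v\|_\infty\le1$.

(d) The function $R^{[n]}$ depends only on the first $n+1$ keys. If the bumps of the root's children vanish, the value is at most $1/2$. In particular, $R^{[n]}\le1/2$ for $n<B^{h-1}$.

Unrolling (3) gives

$$R=\sum_\nu M^{-|\nu|}\lambda_\nu E_\nu,\qquad \lambda_\emptyset=1,\qquad\lambda_{\nu(i+1)}=\lambda_\nu\pi_i\alpha_i\beta_{\nu i}\quad(0\le i<B).\tag{4}$$

Here $E_\ell=p_\ell$ at a leaf. Otherwise, $E_\nu$ is $R_\nu$ with $R_{\nu1},\dots,R_{\nu B}$ replaced by zero.

### 4.2 A game that prevents early stopping

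The slopes of a maze decay with depth. We next turn a maze into a game whose Frank–Wolfe gap does not decay in this way.

Let $R^\circ$ be a maze with $N$ coordinates. Define a vector field by $A_c=-B^{j(c)-C_0}\partial_cR^\circ$. By Lemma 4.1(a), an absolute $C_0$ makes $A$ and its first two derivatives bounded by one in norm.

By parts (b) and (c), there is $\Lambda=B^C\ge N$ such that, for $v\in[-1,1]^N$,

$$R^\circ(v)<\tfrac34\ \Longrightarrow\ \max_{v'\in[-1,1]^N}\langle A(v),v-v'\rangle=\sum_c\big(A_c(v)v_c+|A_c(v)|\big)\ge\Lambda^{-1}.\tag{5}$$

Indeed, each summand is at least $|A_c(v)|/2$. For scalars $\phi,t$ and vectors $x,y$, let

$$V(\phi,t,x,y)=\phi^2\cos^4t\,\langle A(y),x-y\rangle+5\phi\sin t\cos^3t\,\|x-y\|^2-\Lambda^{-15}\phi\sin t\cos t.$$

The minimizer controls $\xi=(\xi_0,\dots,\xi_N)$ and the maximizer controls $\zeta=(\zeta_1,\dots,\zeta_N)$, where each component lies in $\mathbb R^N$. Set

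$$Z(\xi,\zeta)=\Lambda^{-3}\sum_{i=1}^NV\big(A_i(\xi_0),\Lambda^{20}(\xi_0)_i,\xi_i,\zeta_i\big).\tag{6}$$

When all coordinates lie in $[-3,3]$, we have $|Z|\le1$, and the first and second partial derivatives of $Z$ are bounded by $B^C$.

**Lemma 4.2 (No early stationary point).** Restrict all coordinates of the game $Z$ to $[-1,1]$. If $R^\circ<3/4$ at each of $\xi_0,\zeta_1,\dots,\zeta_N$, then $(\xi,\zeta)$ is not a $\Lambda^{-30}$-FWSP.

### 4.3 The coupled instance

Suppose $b\ge1$. Choose all keys independently and uniformly in the following mazes:

- an outer maze $R(v)$ of depth $a$;
- for each outer leaf $\ell$, an inner maze $R^\ell(w)$ of depth $b$, all sharing the variables $w$;
- a maze $R^\circ$ of depth $k$, which defines $Z$.

Let $\psi_i(s)=S(3s-9i+4)\,S(9i+4-3s)$, omitting the first factor when $i=1$. These functions have disjoint supports, and $\psi_i=1$ on the support of $\pi_{i-1}\alpha_{i-1}$. For $\ell=i_1\cdots i_a$, define

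$$\widetilde\lambda_\ell(v)=S\big(2-\|z-u_{\ell^-}\|^2/\rho^2\big)\prod_{j=1}^a\psi_{i_j}(24Bt_{j-1}),$$

where $z$ is the register of $\ell^-$. The first factor is omitted for the first leaf.

For every other leaf, $\lambda_\ell$ contains the factor $\beta_{\ell^-}$. Hence $\widetilde\lambda_\ell=1$ on the support of $\lambda_\ell$. The supports of the $\widetilde\lambda_\ell$ are disjoint.

With $K=2+32\max S'$, set

$$\begin{aligned}q_\ell&=\big(\tfrac34\widetilde\lambda_\ell(v)-R^\ell(w)\big)_+,\\ \Psi_\ell&=(K-Z(\xi,\zeta))\,q_\ell^2-\lambda_\ell(v)p_\ell(v)\,S(8q_\ell-1),\\ H&=-M^aR(v)-\sum_\ell\Psi_\ell.\end{aligned}\tag{7}$$

The minimizer controls $(v,\xi)$, and the maximizer controls $(w,\zeta)$. When $q_\ell\ge1/4$, the last term of $\Psi_\ell$ cancels the leaf term $\lambda_\ell p_\ell$ of $M^aR$. This hides the next outer key. Meanwhile, the term $q_\ell^2Z$ prevents stationarity.

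Give coordinate $c$ the weight

$$\omega_c=B^{a-j(c)}\ \text{ in }v,\qquad \omega_c=B^{-j(c)}\ \text{ in }w,\qquad \omega_c=1\ \text{ in }\xi,\zeta.$$

Fix a smooth $\sigma:\mathbb R\to[-3,3]$ that is the identity on $[-2,2]$ and has bounded derivatives. Apply it coordinatewise to $U=(v,\xi,w,\zeta)$. For $\Gamma=B^{C_1}$, with $C_1$ a sufficiently large absolute constant, define

$$F(U)=H(\sigma(U))+\Gamma\sum_{c\text{ primal}}\omega_c(|U_c|-1)_+^2-\Gamma\sum_{c\text{ dual}}\omega_c(|U_c|-1)_+^2.$$

Finally, set

$$\gamma=\frac{\varsigma^2}{64\Gamma B^a},\qquad r_c=2\sqrt{\Gamma\gamma\omega_c}\le\frac\varsigma4,\qquad f(x,y)=\gamma F(U),\quad U_c=\frac{(x,y)_c}{r_c}.\tag{8}$$

Each player uses at most $63k^4$ coordinates, and $f$ ignores the others. For $b=0$, use only the variables $v$ and take $H=-M^aR(v)$.

## 5 Conclusion

The exponent $\max\{2,4\theta\}$ attained by away-step Frank–Wolfe is the best exponent valid over all polytopes, even among algorithms that use projections. In particular, dual perturbation cannot lower it as it does under concavity.

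The exact exponent in a given dimension remains open. Its deficit from $\max\{2,4\theta\}$ lies between $\Omega(1/d)$ and $\mathcal O(d^{-1/4})$. We have not tried to optimize the constants or the dimension of the construction.

## A Appendix

**Organization of the appendix.**

- Appendix B credits the ideas used in the construction.
- Appendices C and D prove Lemmas 4.1 and 4.2.
- Appendix E proves Proposition 3.1.
- Appendices F and G derive the lower and upper complexity bounds.

## B Additional Related Work

Revealing hidden information one piece at a time is the zero-chain method of Carmon et al. (2020). Li et al. (2021) insert dual chains into a primal chain. Pan & Li (2026) do so under PŁ, using a gate that conceals the next primal link. The cancellation in (7) serves the same purpose. The underlying hardness of PŁ minimization is due to Yue et al. (2023).

Fixed-dimensional minimization was studied by Vavasis (1993) and Bubeck & Mikulincer (2020), and recently in arXiv:2612.39689 and arXiv:2612.42959. The case $\theta\le1/2$ of Theorem 3.2 is a minimization bound, for which we claim no novelty. We construct our own maze because the coupling needs all four properties in Lemma 4.1.

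Bernasconi & Castiglioni (2026) and Bernasconi et al. (2026) combine terms $\langle A,x-y\rangle$, for a hard field $A$, with multiples of $\|x-y\|^2$. Lemma 4.2 borrows this idea. They use many copies to try many coefficients simultaneously, so their dimension grows. We instead sweep the coefficient by a rapid oscillation, in the spirit of corrugations in convex integration. Kalavasis et al. (2026) study hardness with one scalar variable per player. None of these three works imposes a KŁ condition.

Theorem 3.3 combines the grid warm start of Vavasis (1993) with the smoothing of Zhang et al. (2020) and Li et al. (2025).

## C Proof of Lemma 4.1

The $\pi_i$ form a partition of unity. Induction in (3) gives $0\le R_\nu\le1$ and

$$1\le G_0\le G_1\le\dots\le G_B\le M-1.$$

Also, $R_\nu$ is a polynomial in the bumps and pulls, with nonnegative coefficients depending on the clocks. Thus every occurrence of a key $u_\mu$ contributes a nonnegative multiple of $u_\mu-z$ to the gradient in its register.

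### C.1 Parts (a), (b), and (d)

**(a)** As functions of $s$, the products $\pi_i\alpha_i$ for $0\le i<B$ have the disjoint supports $(-\infty,4],[5,7],[8,10],\dots$. Near any point, (4) therefore has at most one nonzero term per depth.

The term at depth $j$ involves only blocks up to $j$. It is $M^{-j}$ times a product of at most $h+1$ factors in $[0,1]$, each with derivatives through order three bounded by $B^C$. A derivative involving $c$ receives contributions only from depths at least $j(c)$. The product rule proves (a).

**(b)** For registers, use the gradient observation above and $\|u_\mu\|_\infty\le1/2$. For a clock $t\ge1/2$, we have $M\partial_tR_\nu=D'+\beta_{\nu B}W'\le0$. For $t\le-1/2$, we have $M\partial_tR_\nu=D'+W'\ge0$. These derivatives enter $R$ with nonnegative coefficients.

**(d)** Apart from its own bump, a key $u_\mu$ enters only through $p_\mu$. One possible occurrence is multiplied by the bump of its next sibling. The other is multiplied by $\beta_{\mu^-}$, unless $\mu$ is first. For an internal node this holds because $\mu^-=\mu B$, and for a leaf it follows from (4). All these occurrences vanish in $R^{[n]}$ when $\mu$ is numbered above $n+1$.

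If the bumps of the root's children vanish, (3) gives the upper bound $4/M\le1/2$. The first of these children has number at least $B^{h-1}$.

### C.2 Part (c)

Setting $t_0=1/2$ and putting the last child's key in its register gives $R\ge(B+1)/M\ge3/4$.

For the gradient bound, fix a point. Call $\nu$ *quiet* if

$$\|\nabla_{\text{block }j}R_\nu\|\le B^{-25}(1-1/B)^{h-|\nu|}M^{|\nu|-j-1}\qquad(|\nu|\le j<h).$$

We prove the following by induction from the leaves.

*Claim.* A quiet nonroot node, with register $z$, satisfies $\|\nabla_zR_\nu\|\ge B^{-3}\|z-u_\nu\|$. A quiet internal node satisfies $R_\nu\ge3/4$.

Applied to the root, this proves (c), since $(1-1/B)^h$ and $(B/M)^h$ are bounded below by absolute constants.

For a leaf, $\nabla p_\nu=(u_\nu-z)/(8m)$ proves the claim. Let $\nu$ be internal and quiet. Abbreviate $\beta_i=\beta_{\nu i}$ and $L=MR_\nu$. The gradient of $L$ in block $|\nu|$ has norm at most $B^{-25}$.

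Direct differentiation gives

$$\|\nabla\beta_\mu\|\ge\beta_\mu(1-\beta_\mu),\qquad 1-\beta_\mu\le16B\|z-u_\mu\|.\tag{9}$$

When $\pi_i>0$ and $i\ge1$, the register of $\nu i$ enters $L$ only through the key $u_{\nu i}$. Indeed, the possible occurrences of $u_{\nu(i-2)}$ and $u_{\nu(i+2)}$ carry the vanishing factors $1-\alpha_{i-1}$ and $\alpha_{i+1}$. Contributions to this register cannot cancel, so

$$\pi_i\beta_i(1-\beta_i)\le B^{-25}.\tag{10}$$

This also holds for $i=0$, since $\beta_0=1$. We will use $|D'|\le B^{-2}$, $|W'|\le1$, and

$$W'\ge\tfrac1{32}\quad(s\le3B+3),\qquad D'\le-\tfrac1{36}B^{-3}\quad(s\ge3).$$

**Case 1: $s\le3$.** Here $\partial_tL=D'+W'>B^{-25}$, a contradiction.

**Case 2: $s\in[3i,3i+1]$ for some $1\le i\le B$.** Write $T=T_i$ and $\dot T=dT/dt$. Then $\alpha_{i-1}=1$, $\alpha_i=0$, and

$$\partial_tL=D'+W'\big((1-T)\beta_{i-1}+T\beta_i\big)+\dot T\big(\beta_iG_i-\beta_{i-1}G_{i-1}\big).\tag{11}$$

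Each register involves at most one key in this interval. We show that both bumps in (11) are at least $1-B^{-3}$.

Suppose first that $T\beta_i\ge B^{-12}$. By (10), $1-\beta_i\le B^{-13}$. If $i\ge2$, the pull in $G_i$ contributes a gradient of norm at least $B^{-16}\|z-u_{\nu(i-1)}\|$. This distance is therefore at most $B^{-9}$, and (9) gives $1-\beta_{i-1}\le16B^{-8}$. If $i=1$, then $\beta_0=1$.

Suppose instead that $T\beta_i<B^{-12}$. By (2), $\dot T\beta_i\le CB\sqrt{T\beta_i}\le CB^{-5}$. The terms containing $\beta_i$ in (11) total at most $CB^{-4}$. Hence

$$\beta_{i-1}\big((1-T)W'-\dot TG_{i-1}\big)\ge\tfrac1{36}B^{-3}-CB^{-4}-B^{-25}\ge B^{-4}.$$

In particular, $(1-T)\beta_{i-1}\ge B^{-4}$, so (10) gives $1-\beta_{i-1}\le B^{-21}$. Also $\dot T<1-T$, so (2) gives $T<1/(24B)$.

The only active child is $\nu i$, and its coefficient in $L$ is $(1-T)\beta_{i-1}\ge1-1/B$. That child is therefore quiet. By induction, its register is within $2B^{-22}$ of its key. Now (9) gives the required bound on $\beta_i$.

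In either subcase, (11) and $G_i\ge G_{i-1}$ yield

$$\partial_tL\ge-B^{-2}+\tfrac1{64}-CB\cdot B^{-3}M>B^{-25},$$

a contradiction.

**Case 3: all remaining values of $s$.** Here $\pi_i=1$ for some $i\ge1$, and $\partial_tL=D'+\beta_i\partial_tG_i$. Since $|\partial_tG_i|\le CB$, quietness forces $\beta_i\ge B^{-5}$. By (10), $\beta_i\ge1-B^{-20}$.

If $s\le3B+3$, then $\partial_tG_i\ge1/32-C/B$, again contradicting quietness. Thus $i=B$ and $\alpha_B=1$. It follows that

$$R_\nu\ge\frac{\beta_B(B+1)}M\ge\frac34.$$

For a nonroot node, we also have $\|\nabla_zR_\nu\|=\beta_B\|z-u_\nu\|/(8mM)\ge B^{-3}\|z-u_\nu\|$. This proves the claim. □

## D Proof of Lemma 4.2

Suppose both Frank–Wolfe gaps of $\Lambda^3Z$ are at most $\eta=\Lambda^{-27}$. By (5), there is an index $i$ such that $\phi=A_i(\xi_0)$ satisfies

$$|\phi|\big(1+\operatorname{sgn}(\phi)(\xi_0)_i\big)\ge\Lambda^{-2}.\tag{12}$$

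In particular, $\Lambda^{-2}/2\le|\phi|\le1$. Write $t=\Lambda^{20}(\xi_0)_i$, $x=\xi_i$, $y=\zeta_i$, and

$$e=x-y,\qquad I=\langle A(y),e\rangle,\qquad g_1=\phi^2\cos^4t,\qquad g_2=5\phi\sin t\cos^3t.$$

If $J$ is the Jacobian of $A$ at $y$, then

$$\nabla_xV=g_1A(y)+2g_2e,\qquad \nabla_yV=-g_1A(y)+g_1J^\top e-2g_2e.$$

Testing the minimizer's gap at $x'=y$ and the maximizer's gap at $y'=x$ gives

$$\big|g_1I+2g_2\|e\|^2\big|\le\eta+g_1\|e\|^2.\tag{13}$$

Applying (5) at $y$ to the maximizer's gap gives

$$\eta\ge g_1/\Lambda-2\sqrt N(g_1+2|g_2|)\|e\|\ge g_1/\Lambda-22\Lambda\|e\|.\tag{14}$$

Let dots denote derivatives in $t$, and put $\Theta=\operatorname{sgn}(\phi)(\dot g_1I+\dot g_2\|e\|^2)$. Then

$$\operatorname{sgn}(\phi)\,\partial_tV=\Theta-\Lambda^{-15}|\phi|\cos2t.$$

For $\cos t\ne0$, we have

$$\dot g_1=-4g_1\tan t,\qquad \dot g_2+8g_2\tan t=5\phi\cos^2t\,(\cos^2t+5\sin^2t).$$

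Combining these identities with (13) yields

$$\Theta\ge|\phi|\cos^2t\,\|e\|^2-\frac{4\eta}{|\cos t|}.\tag{15}$$

For every $t$, the bound $\|e\|\le2\sqrt N$ also gives

$$|\Theta|\le|\phi|\cos^2t\,(4\|e\|+15\|e\|^2)\le68\Lambda|\phi|\cos^2t.\tag{16}$$

We claim that $\operatorname{sgn}(\phi)\partial_tV\ge\Lambda^{-15}|\phi|/4$.

- If $|\cos t|\ge1/2$, then $g_1\ge\Lambda^{-4}/64$. By (14), $\|e\|\ge\Lambda^{-7}$, and (15) proves the claim.
- If $\Lambda^{-9}<|\cos t|<1/2$, then $-\cos2t\ge1/2$. By (15), $\Theta\ge-4\Lambda^{-18}$, which suffices.
- If $|\cos t|\le\Lambda^{-9}$, then again $-\cos2t\ge1/2$. By (16), $|\Theta|\le68\Lambda^{-17}|\phi|$, which suffices.

Thus $\operatorname{sgn}(\phi)\partial_tV\ge\Lambda^{-17}/8$. Every summand of (6) satisfies $|\partial_\phi V|\le25\Lambda$, so

$$\operatorname{sgn}(\phi)\,\frac{\partial(\Lambda^3Z)}{\partial(\xi_0)_i}\ge\frac{\Lambda^3}8-25\Lambda^2\ge1.$$

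By (12), moving $(\xi_0)_i$ to $-\operatorname{sgn}(\phi)$ certifies a gap of at least $\Lambda^{-2}>\eta$. This is a contradiction. □

## E Proof of Proposition 3.1

We first treat $b\ge1$. The exponent $C_1$ in $\Gamma=B^{C_1}$ is chosen last. Below, constants $C$ do not depend on it, while constants $C'$ may. Functions from Section 4 are evaluated at $\sigma(U)$.

At each point, at most one $\widetilde\lambda_\ell$ is nonzero. Write $q$ and $\Psi$ for the corresponding quantities, or zero if there is none.

The derivative $S'(8q-1)$ vanishes for $q\le1/8$. Our choice of $K$ therefore gives

$$\partial\Psi/\partial q\ge q,\qquad q^2/2\le\Psi\le(K+1)q^2.\tag{17}$$

By Lemma 4.1(a) and the chain rule,

$$|\partial_c(\Psi\circ\sigma)|\le B^Cq\min\{1,\omega_c\},\qquad |\partial_c(H\circ\sigma)|\le B^C\omega_c.\tag{18}$$

The function $s\mapsto s_+^2$ has a Lipschitz derivative. The same calculation therefore shows that $\partial_c(H\circ\sigma)$ is Lipschitz in coordinate $c'$ with constant $B^C\min\{\omega_c,\omega_{c'}\}$.

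### E.1 Smoothness and the boundary

After the scaling (8), each of these coordinatewise Lipschitz constants is at most

$$\frac{\gamma B^C\min\{\omega_c,\omega_{c'}\}}{r_cr_{c'}}\le\frac{B^C}{4\Gamma}.$$

The penalty for coordinate $c$ becomes $\pm\frac14(|(x,y)_c|-r_c)_+^2$. The total penalty has a $\frac12$-Lipschitz gradient. Thus $\nabla f$ is $1$-Lipschitz for sufficiently large $C_1$.

If $|U_c|\ge2$, the penalty dominates (18). Consequently,

$$|\partial_cF|\ge\omega_c,\quad\text{and the owner of }c\text{ improves by moving it toward zero.}\tag{19}$$

This has two consequences. First, $\operatorname{res}=\|\nabla_yf\|$, including on the boundary. Second, every coordinate has room at least $\varsigma/2$ in its improving direction, because $2r_c\le\varsigma/2$. The larger Frank–Wolfe gap is therefore at least

$$\frac\varsigma2\cdot\frac{\gamma|\partial_cF|}{r_c}\qquad\text{for every }c.\tag{20}$$

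### E.2 The dual inequalities

Fix $x$. By Lemma 4.1(c), the maximizer can make $q$ and its penalty vanish simultaneously. Let $\Delta$ be the distance from the used coordinates of $y$ to $\prod_c[-r_c,r_c]$. Then

$$\operatorname{gap}=\gamma\Psi+\Delta^2/4\le1.$$

Put $E=q\sqrt\gamma$. By (18), the gradient of $\gamma\Psi$ with respect to $y$ has norm at most $B^CE/\sqrt\Gamma\le E$. The dual penalty has gradient norm $\Delta/2$. Thus $\operatorname{res}\ge\Delta/2-E$, and (17) gives

$$\sqrt{\operatorname{gap}}\le\operatorname{res}+2KE.\tag{21}$$

Since $2KE\le2K\sqrt\gamma\le\frac12B^{-a/2}$, this proves the first inequality in (1).

Suppose $q>0$. We claim that some coordinate of $w$ satisfies

$$|\partial_cF|\ge qB^{-C}\omega_c.\tag{22}$$

If some $|w_c|\ge2$, use (19). Otherwise, $R^\ell(w)<3/4$ for the active leaf, and

$$\partial_cF=\frac{\partial\Psi}{\partial q}\,\partial_cR^\ell(w)-2\Gamma\omega_c(|w_c|-1)_+\operatorname{sgn}(w_c).$$

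By Lemma 4.1(b), these terms cannot have opposite signs. Lemma 4.1(c) and (17) now give (22).

Since $\omega_c\ge B^{-b}$, rescaling (22) yields $\operatorname{res}\ge B^{-b/2-C'}E$. This also holds when $q=0$. Together with (21), it proves the second inequality in (1).

### E.3 Unfinished points are not stationary

Call a point *unfinished* if $R(\sigma(v))\le1/2$ and $R^\circ\le1/2$ at each of $\sigma(\xi_0),\sigma(\zeta_1),\dots,\sigma(\zeta_N)$.

We show that every unfinished point has a coordinate in $v,\xi,\zeta$ with $|\partial_cF|>\iota\omega_c$, for a suitable $\iota=B^{-C}<1$. Suppose otherwise. By (19), all these coordinates lie in $(-2,2)$, where $\sigma$ is the identity.

**Small $q$.** Lemma 4.1(c) supplies a coordinate of $v$ with $M^a|\partial_cR|\ge B^{-C}\omega_c$. By part (b), the primal penalty cannot cancel $-M^a\partial_cR$. By (18), there is $q_0=B^{-C}$ such that $\Psi$ cancels at most half of it whenever $q\le q_0$. This is a contradiction if $\iota$ is small enough.

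**Large $q$.** Suppose $q>q_0$. Every coordinate of $\xi,\zeta$ satisfies

$$\big|q^2\partial_cZ\pm2\Gamma(|U_c|-1)_+\operatorname{sgn}(U_c)\big|\le\iota,\tag{23}$$

with the plus sign for the minimizer. Hence $(\xi,\zeta)$ is within $B^C/\Gamma$ of its coordinatewise projection $(\bar\xi,\bar\zeta)$ onto $[-1,1]$. For large $\Gamma$, the projected point satisfies the hypothesis of Lemma 4.2.

The vector with entries $(|U_c|-1)_+\operatorname{sgn}(U_c)$ lies in the normal cone at the projected point. Divide (23) by $q^2$ and use the smoothness of $Z$. Both Frank–Wolfe gaps of $Z$ at $(\bar\xi,\bar\zeta)$ are then at most

$$B^C\big(\iota/q_0^2+1/\Gamma\big).$$

Choose $\iota$, and then $\Gamma$, to make this smaller than $\Lambda^{-30}$. This contradicts Lemma 4.2.

The coordinates of $v,\xi,\zeta$ have $\omega_c\ge1$. By (20), every feasible unfinished point therefore has a Frank–Wolfe gap greater than $B^{-a/2-C'}$.

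### E.4 Counting queries

Assign a *rank* to each key as follows. The nonexistent predecessor of the first outer node has rank zero.

- An internal outer node $\mu$ has rank $\operatorname{rk}(\mu^-)+1$.
- An outer leaf $\ell$ has rank $\operatorname{rk}(\ell^-)+B^{b-1}$.
- Key number $i$ of $R^\ell$ has rank $\operatorname{rk}(\ell^-)+i$.
- Key number $i$ of $R^\circ$ has rank $i$.

Define $f^{[n]}$ by replacing every bump of rank above $n$ by zero. Also replace $\widetilde\lambda_\ell$ by zero whenever $\operatorname{rk}(\ell^-)>n$.

*The function $f^{[n]}$ depends only on keys of rank at most $n+1$.* For $R^\circ$, this is Lemma 4.1(d). If $\operatorname{rk}(\ell^-)>n$, then $q_\ell=0$, and the inner maze $R^\ell$ disappears. Otherwise, that maze is truncated at number $n-\operatorname{rk}(\ell^-)$, and the same lemma applies.

Among the outer keys, only the first key $\mu$ of rank above $n$ remains to be considered. If $\mu$ is internal, its rank is $n+1$.

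If $\mu$ is a leaf, its key can appear only in $\lambda_\mu p_\mu$, whose coefficient in $H$ is $-1+S(8q_\mu-1)$. Since $n-\operatorname{rk}(\mu^-)<B^{b-1}$, the truncated inner maze is at most $1/2$. On the support of $\lambda_\mu$, we thus have $q_\mu\ge1/4$, and the coefficient vanishes. This proves the assertion.

Say that a point *touches* a key if the corresponding register of $\sigma(U)$ is within $2\rho$ of it. For $R^\circ$, test the registers in all of $\xi_0,\zeta_1,\dots,\zeta_N$. If a point touches no key of rank above $n$, then $f=f^{[n]}$ in a neighborhood of that point. A point independent of a given key touches it with probability at most

$$(N+1)(4\rho)^m\le8B^{2-3k}.$$

Fix the algorithm's random seed. Simulate it by answering its $n$th query with $f^{[n]}$, and count its output as one further point. Its $n$th point depends only on keys of rank at most $n$, and is independent of all the others.

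There are at most $6B^k$ keys and at most $2B^{k-3}$ points. The probability that, for some $n$, the $n$th point touches a key of rank above $n$ is at most

$$6B^k\cdot2B^{k-3}\cdot8B^{2-3k}\le1/B.$$

Outside this event, the simulation agrees with the real execution, and the output touches only ranks below $B^{k-2}$. The children of the outer root have rank at least $B^{a-1}B^{b-1}=B^{k-2}$. The children of the root of $R^\circ$ have rank at least $B^{k-1}$. By Lemma 4.1(d), the output is unfinished. Appendix E.3 proves part (ii).

For $b=0$, the function ignores $y$, so part (i) is immediate. For part (ii), use post-order numbers as ranks and the small-$q$ argument with $q=0$. Taking $C_*$ larger than all the constants $C'$ completes the proof. □

## F Proof of Theorem 3.2 and the Lower Bounds in Corollary 3.4

Let $\vartheta=\max\{\theta,1/2\}$, so that $e_\theta=4\vartheta$. Given $a\ge3$, choose

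$$b=\max\{0,\lfloor(2\theta-1)a-2C_*\rfloor\}.$$

Then $2\vartheta a-2C_*-1\le k\le2a$.

We verify Assumption 2.2. It is immediate for $b=0$, since the constructed function ignores $y$. Otherwise $\theta>1/2$. If $\operatorname{gap}\ge B^{-a}$, the first inequality in (1) gives $\operatorname{res}\ge\frac12\sqrt{\operatorname{gap}}\ge\frac12\operatorname{gap}^\theta$. If $\operatorname{gap}<B^{-a}$, the second gives

$$\operatorname{res}\ge B^{-b/2-C_*+a(\theta-1/2)}\operatorname{gap}^\theta\ge\operatorname{gap}^\theta.$$

By averaging, Proposition 3.1(ii) shows that $Q_\theta(d,\epsilon)>B^{k-3}$ whenever its conditions hold and $\epsilon\le B^{-a/2-C_*}$.

**Fixed dimension.** By enlarging $C$, we may assume that $d$ exceeds a sufficiently large absolute constant. Take

$$a=\big\lfloor\tfrac12(d/63)^{1/4}\big\rfloor,\qquad B=\big\lfloor\epsilon^{-1/(a/2+C_*)}\big\rfloor.\tag{24}$$

All conditions hold for small $\epsilon$. The resulting exponent is at least

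$$\frac{2\vartheta a-2C_*-4}{a/2+C_*}\ge4\vartheta-\frac Ca.$$

This proves Theorem 3.2(i).

**Polylogarithmic dimension.** Take

$$B=\lceil\log(1/\epsilon)\rceil,\qquad a=\Big\lfloor\frac{2\log(1/\epsilon)}{\log B}-2C_*\Big\rfloor,\qquad d=63k^4.$$

For small $\epsilon$, we have $k\le B$, $d\le63B^4\le B^5$, and $\epsilon\le B^{-a/2-C_*}$. Also $B^a\ge\epsilon^{-2}B^{-2C_*-1}$. Hence $B^{k-3}\ge\epsilon^{-4\vartheta}B^{-C}$, which proves Theorem 3.2(ii).

**Corollary 3.4.** Fix a large $a$ and choose $B$ as in (24).

For (i), take $b=\lfloor Pa/2-2C_*\rfloor$. Then $B^{b+2C_*}\le\kappa$, so (1) gives the PŁ inequality. The exponent $(a+b-3)/(a/2+C_*)$ tends to $2+P$ as $a\to\infty$.

For (ii), take $a$ large enough that $B^{-a}\le\epsilon^{2-\delta}$ for small $\epsilon$. The first inequality in (1) gives the required condition for every $b$. Choose $b$ so that $(a+b-3)/(a/2+C_*)\ge P$.

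Any fixed $d$ large enough for both choices proves the two lower bounds. □

## G Proof of Theorem 3.3

Assume $\epsilon\le1/2$, and let $\eta=(\epsilon/8)^{2\vartheta}/10$. Assumption 2.2 gives

$$\operatorname{res}\le5\eta\quad\Longrightarrow\quad\operatorname{gap}\le\epsilon^2/64.\tag{25}$$

For $z\in\mathcal X$, define

$$g_z(x,y)=f(x,y)+\|x-z\|^2,\qquad d_z(y)=\min_{x\in\mathcal X}g_z(x,y)\le\Phi(z).$$

The function $g_z(\cdot,y)$ is $1$-strongly convex and $3$-smooth. Its minimizer $x_z(y)$ is $1$-Lipschitz in $y$. Thus $\nabla d_z(y)=\nabla_yf(x_z(y),y)$ is $2$-Lipschitz.

In $\mathcal O(\log(1/\eta))$ queries, projected gradient descent finds a *response* $x$ satisfying

$$\operatorname{dist}\big(0,\nabla_xg_z(x,y)+N_{\mathcal X}(x)\big)\le\eta/2.\tag{26}$$

Strong convexity gives $\|x-x_z(y)\|\le\eta/2$ and $g_z(x,y)\le d_z(y)+\eta^2/8$.

**One phase.** Keep $z$ fixed. Repeatedly compute a response $x$ to $y$ and update

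$$y^+=\operatorname{proj}_{\mathcal Y}\big(y+\tfrac12\nabla_yf(x,y)\big).$$

A step with $\|y^+-y\|>\eta$ increases $d_z$ by at least

$$\|y^+-y\|^2-\tfrac\eta2\|y^+-y\|\ge\eta^2/2.$$

At the first step of length at most $\eta$, compute a response $x^+$ to $y^+$ and end the phase. We have $\|x^+-x\|\le2\eta$ and $\nabla_yf(x,y)-2(y^+-y)\in N_{\mathcal Y}(y^+)$. Therefore $\operatorname{res}(x^+,y^+)\le5\eta$.

Rename this pair $(x,y)$, and set $r=\|x-z\|$. If $r\le\epsilon/4$, return it. Its Frank–Wolfe gaps are at most $2r+\eta/2\le\epsilon$ and $5\eta\le\epsilon$. Otherwise, begin a new phase with center $x$ and dual point $y$.

**Progress between phases.** When $r>\epsilon/4$, (25) gives $\operatorname{gap}(x,y)\le r^2/4$. Hence

$$\Phi(x)\le d_z(y)+\eta^2/8-r^2+r^2/4\le\Phi(z)-r^2/2.\tag{27}$$

By (26) and smoothness, every $x'\in\mathcal X$ satisfies

$$f(x',y)\ge f(x,y)-3r\|x'-x\|-\tfrac12\|x'-x\|^2.$$

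It follows that $d_x(y)\ge f(x,y)-9r^2/2\ge\Phi(x)-5r^2$. The next phase therefore has at most $1+10r^2/\eta^2$ steps.

Summing with (27), the total number of steps from $(z_0,y_0)$ is $\mathcal O(1+\Delta_0/\eta^2)$, where

$$\Delta_0=\Phi(z_0)-\min\Phi+\max d_{z_0}-d_{z_0}(y_0).$$

**Warm start.** Query an $h$-net of $\mathcal X\times\mathcal Y$, using $\mathcal O_d(h^{-2d})$ points. First-order expansion at the nearest net point approximates $f$ uniformly within $h^2/2$.

Using this known approximation, choose $z_0$ to minimize its value function within $h^2$. Then choose $y_0$ to maximize its version of $d_{z_0}$ within $h^2$. These choices require no further queries and give $\Delta_0=\mathcal O(h^2)$. The total cost is

$$\mathcal O_d\Big(h^{-2d}+\big(1+h^2\epsilon^{-e_\theta}\big)\log(1/\epsilon)\Big).$$

Taking $h=\epsilon^{e_\theta/(2d+2)}$ proves Theorem 3.3.

Finally, a single initial query gives $\Delta_0=\mathcal O(1)$ in every dimension, and the proof uses the KŁ condition only through (25). With $\eta=\epsilon/80$, that implication holds whenever the PŁ inequality is valid for $\operatorname{gap}>\epsilon^2/64$. This proves the last assertion of Corollary 3.4. □
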